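# The exact cost of complete exploration in derivative-free multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method DFMOstrong of Liuzzi and Lucidi keeps a list of non-dominated points and runs linesearches from each of them at every iteration. With $n$ variables and $q$ objectives, it was stated to make the whole list $\epsilon$-critical within $\mathcal O(n^q\epsilon^{-2q})$ iterations. We determine how far this bound can be improved.

We first construct a problem with $n=q=3$ that satisfies the assumptions of that analysis and on which every list contains a point of criticality measure $1$. In this run, steps are halved or doubled and the oldest points are explored first. A safeguard is therefore needed, and it suffices to skip points that become dominated during an iteration.

For the safeguarded method, with fixed problem constants and direction matrices of bounded norm, we prove bounds of $\mathcal O(n^{q-1}\epsilon^{-2q})$ iterations and $\mathcal O((n\epsilon^{-2})^{2q-1})$ function evaluations. For every $q\ge2$ and all parameter values, we give matching lower bounds, valid when $n\ge6$ and $\epsilon\sqrt n$ is small. Thus the exact evaluation exponent of the safeguarded method is $4q-2$.

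**Keywords:** Multi-objective optimization · Derivative-free methods · Worst-case complexity · Lower bounds

## 1 Introduction

Our subject is the problem
$$\min_{x\in\mathbb R^n}\ F(x)=(f_1(x),\dots,f_q(x))^\top,\qquad q\ge2,$$
where the objectives are smooth but only their values are available.

For one objective, direct search [11] and linesearch methods [1] reach an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-2})$ iterations. This is also the order of steepest descent, for which it is essentially sharp [3]. Multi-objective gradient descent has the same order when a single Pareto critical point is wanted [6]. Lower bounds for that task are obtained in [9] by lifting scalar examples.

Methods that approximate the Pareto front by a list are analyzed through the hypervolume, following Custódio, Diouane, Garmanjani and Riccietti [5]. The exponent then grows with $q$. Bounds of this type are known for direct multisearch [5], front descent [7] and high-order regularization [4]. All of them are upper bounds, and those of [4,5] on function evaluations contain a factor that depends on the run, either the size of the list or the number of linked sequences.

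Liuzzi and Lucidi [8] proposed DFMOstrong, which explores the entire list at each iteration and expands successful steps. Their Proposition 5 bounds by $\mathcal O(n^q\epsilon^{-2q})$ the number of iterations at which some point of the list is not $\epsilon$-critical. Their Table 1 gives $\mathcal O(n^{q+1}L(\epsilon)\epsilon^{-2q})$ evaluations, where $L(\epsilon)$ is the largest list size. This leaves open whether the powers of $n$ and $\epsilon$ are right, and whether the factor $L(\epsilon)$ is a real cost.

### 1.1 Our contribution and structure of the paper

We prove three results.

1. For $q\ge3$, DFMOstrong as defined in [8] need not reach an $\epsilon$-critical list at all. The example uses coordinate directions, specific parameter values and oldest-first order (Theorem 1).
2. If dominated points are skipped, as in front descent [7], then $\mathcal O(n^{q-1}\epsilon^{-2q})$ iterations and $\mathcal O((n\epsilon^{-2})^{2q-1})$ evaluations suffice under Assumptions 1–3 below (Theorem 2).
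3. These orders are sharp in $n$ and $\epsilon$ simultaneously, for $n\ge6$ and small $\epsilon\sqrt n$. The lower bounds hold with or without skipping, for all parameter values, for every order of exploration, and with unit initial stepsizes (Theorem 3).

The exponent $4q-2$ comes from exploring the whole list. For comparison, the single-point variant DFMOmax of [8] reaches an $\epsilon$-critical list with exponent $2q$, up to a logarithm (Proposition 1).

As in [3], our examples prescribe a run and then interpolate it. The function in Lemma 5 adapts the chain constructions of [2].

Section 2 fixes the setting. Sections 3, 4 and 5 prove the three results in turn, and Section 6 collects them. A combinatorial lemma is proved in the Appendix.

## 2 Notations and preliminary material

We write $u\leqq v$ for componentwise inequality and $\mathbf 1$ for the vector of ones. We say that:

- $x$ *covers* $y$ if $F(x)\leqq F(y)$;
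- $x$ *dominates* $y$ if, in addition, $F(x)\ne F(y)$;
- $x$ *beats* $y$ *by* $\eta$ if $f_\ell(x)\le f_\ell(y)-\eta$ for some $\ell$.

The same words apply to objective vectors. For a matrix $D$ with unit columns $d^1,\dots,d^r$ and a finite set $X$, let
$$\mu(x)=-\min_{\|d\|\le1}\max_\ell\nabla f_\ell(x)^\top d,\qquad \mu_D(x)=-\min_i\max_\ell\nabla f_\ell(x)^\top d^i,\qquad \Gamma(X)=\max_{x\in X}\mu(x).$$

**Algorithm DFMOstrong** [8]. The data are $\theta,\delta,\gamma,c\in(0,1)$, direction matrices $D_k$, and a finite list $L_0$. The list consists of pairs $(x,\tilde\alpha)$, where the points $x$ are mutually non-dominated and $\tilde\alpha$ is a vector of $r$ positive stepsizes. Let $\bar\Delta_0$ be the largest stepsize in $L_0$. Iteration $k$ is as follows.

1. Copy $L_k$ into a working list.
2. *Explore* each pair $(x,\tilde\alpha)$ of $L_k$, in some order. To do so, set $y=x$ and, for $i=1,\dots,r$:
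   - set $\bar y=y$ and $\beta=\alpha^i=\max\{\tilde\alpha^i,c\bar\Delta_k\}$;
   - while the trial point $\bar y+\beta d_k^i$ beats every point of the working list by $\gamma\beta^2$, *accept* it: add it to the working list, call it $y$, set $\alpha^i=\beta$, and replace $\beta$ by $\beta/\delta$.

   The accepted points receive the stepsize vector $\alpha$. If there are none, the exploration *fails* and $\tilde\alpha$ is replaced by $\theta\alpha$.
3. Let $\bar\Delta_{k+1}$ be the largest stepsize in the working list, and let $L_{k+1}$ consist of its non-dominated pairs.

Call a point *generated* if it is initial or accepted. Every generated point remains covered by a point of the working list. Hence a trial point is accepted exactly when it beats all previously generated points by $\gamma\beta^2$. In particular, **a trial point covered by a generated point is rejected**.

Let $X_k$ be the set of points of $L_k$, and define
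$$K_\epsilon=\{k:\Gamma(X_k)>\epsilon\},\qquad j_\epsilon=\min\{k:\Gamma(X_k)\le\epsilon\}.$$
Let $Nf_\epsilon$ count the evaluations in iterations $0,\dots,j_\epsilon-1$, and put $L(\epsilon)=\max_{k\le j_\epsilon}|L_k|$.

**Assumption 1.** Each $\nabla f_\ell$ is Lipschitz continuous with constant $L_{\max}$.

**Assumption 2.** For some $x_0\in X_0$, the values of $F$ at points not dominated by $x_0$ lie in a cube of side $R$.

**Assumption 3.** For all $k$ and all $x\in X_k$, we have $|\mu(x)-\mu_{D_k}(x)|\le\mathcal C\mu_{D_k}(x)$. Moreover $r\le\kappa n$, and the spectral norm of $D_k$ is at most $\kappa$.

These are the assumptions of [8], except for the norm bound. A condition of that kind is used there implicitly, when the displacement during an exploration is estimated by $\sqrt n$ times the largest step. The coordinate directions
$$D=[e_1,\dots,e_n,-e_1,\dots,-e_n]$$
satisfy it with $\kappa=2$. In both of our examples $\mu=\mu_D$ on every list, so any $\mathcal C>0$ works.

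Hidden constants never depend on $n$ or $\epsilon$. In Section 4 they may depend on $q$, the parameters, the constants in the assumptions, $|L_0|$, and the extreme initial stepsizes.

## 3 A run of DFMOstrong that never becomes critical

The proof of [8, Proposition 2] uses that the point being explored is non-dominated in the working list. An earlier exploration in the same iteration can destroy this property. We show that the effect can persist forever.

**Theorem 1.** *Let $n=q=3$, $D_k=D$, $\theta=\delta=1/2$, $0<c\le1/2$ and $\gamma\in(0,1)$. Let the points of each list be explored in the order in which they were generated. There are a bounded function $F$ with Lipschitz gradients and a list $L_0$ for which DFMOstrong satisfies, for every $k$,*
$$|L_k|\le10,\qquad \mu=\mu_D\ \text{on }X_k,\qquad \Gamma(X_k)=1.$$

Repeating an objective and adding idle variables extends the theorem to all $n,q\ge3$. Hence Propositions 5 and 6 and Corollary 1 of [8] do not hold as stated.

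The example has four *tracks*. Tracks 1 and 4 act as two slowly advancing walls in objective space. Track 2 bounces between the walls, which block its expansions, so it can lower $f_1$ quickly while keeping short steps. Track 3 carries the non-critical point. When its descent direction is tried, track 2 has just produced a better point. The trial is rejected, and track 3 moves on along other directions.

### 3.1 Preliminary results

We use Whitney's extension theorem in the following form [10, Chapter VI, Theorem 4].

**Lemma 1.** *Let $E\subset\mathbb R^n$ be closed, and let $F:E\to\mathbb R^q$ and $J:E\to\mathbb R^{q\times n}$ be bounded. Suppose that, for some $K$ and all $p,p'\in E$,*
$$\|J(p')-J(p)\|\le K\|p'-p\|,\qquad \|F(p')-F(p)-J(p)(p'-p)\|\le K\|p'-p\|^2.\tag{1}$$
*Then $F$ extends to a bounded $C^1$ map on $\mathbb R^n$ whose Jacobian is Lipschitz and equals $J$ on $E$.*

Fix $P\in\{40,60\}$. Put $t_0=0$ and
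$$\alpha_i=2^{-4-\lfloor t_i/P\rfloor},\qquad t_{i+1}=t_i+\alpha_i,\qquad s_i=t_i-P\lfloor t_i/P\rfloor .$$
Each $t_i$ is a multiple of $\alpha_i$, and every nonnegative integer occurs among the $t_i$. For $i\ge1$ we have $\alpha_{i-1}=\alpha_i$, unless $s_i=0$, in which case $\alpha_{i-1}=2\alpha_i$.

Choose smooth $P$-periodic functions $h$ and $\omega$ such that:

- $h'\le0$ on $[0,P-1]$, $h'=-1$ on $[1,P-2]$, and $h\ge\max|h'|$;
- $0\le\omega\le1$, $\omega=1$ on $[2,P-4]$, and $\omega=0$ on $[0,1]\cup[P-3,P]$.

With $\pi(s)=\min\{1,\max\{P-1-s,0\}\}$, define
$$a_i=8\sum_{l\ge i}\alpha_l^2<\infty,\qquad A_i=\alpha_i(1+\pi(s_i)),\qquad B_i=\alpha_i\min\{s_i,\pi(s_i)\}.$$
The following inequalities hold, also at the indices where the step is halved (the last one for $i\ge1$):
$$|A_{i+1}-A_i|\le\alpha_i^2,\quad |B_{i+1}-B_i|\le\alpha_i^2,\quad 0\le B_i\le\alpha_i,\quad 0\le A_i-\alpha_{i-1}\le\alpha_i.\tag{2}$$

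Call $i$ *interior* if $0<s_i<P-1$. For interior $i$,
$$\alpha_{i-1}=\alpha_i=\alpha_{i+1},\qquad A_i>\alpha_{i-1},\qquad h(t_{i+1})\le h(t_i).$$
For the other indices, $B_i=0$ and, if $i\ge1$, $A_i=\alpha_{i-1}$.

Track $\lambda\in\{1,2,3,4\}$ is the staircase path $z_0^\lambda,y_1^\lambda,z_1^\lambda,y_2^\lambda,\dots$, where
$$y_i^\lambda=(10\lambda,t_i,t_{i-1}),\qquad z_i^\lambda=(10\lambda,t_i,t_i).$$
We prescribe the values
$$\begin{aligned}
F(z_i^1)&=(-1,\,-1,\,a_i), & F(z_i^2)&=(h(t_i),\ a_{i+1}-A_i,\ a_{i+1}-B_i),\\
F(z_i^3)&=(h(t_i)-8\alpha_i^2,\ a_{i+2},\ a_{i+1}), & F(z_i^4)&=(-1,\,a_{i+1},\,-1),
\end{aligned}$$
$$F(y_i^2)=F(z_i^2)+\alpha_{i-1}(0,1,-1),\qquad F(y_i^\lambda)=F(z_i^\lambda)+\alpha_{i-1}^2\mathbf 1\quad(\lambda\ne2).$$
The Jacobian is zero on tracks 1 and 4. At the points of index $i$ on tracks 2 and 3 it is, respectively,
$$\begin{pmatrix}0&h'(t_i)&0\\0&1&-1\\0&-1&1\end{pmatrix},\qquad \begin{pmatrix}-\omega(t_i)&h'(t_i)&0\\-\omega(t_i)&0&0\\-\omega(t_i)&0&0\end{pmatrix}.$$

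On tracks 1, 2 and 4 we get $\mu=\mu_D=0$, because $\nabla f_2=-\nabla f_3$ and $Je_1=0$. On track 3, the direction $e_1$ gives $\omega(t_i)\le\mu_D\le\mu\le\|\nabla f_2\|=\omega(t_i)$. Thus
$$\mu=\mu_D=\omega(t_i)\quad\text{on track 3}.\tag{3}$$

Let $\mathcal G_i$ be the ordered list $(z_i^1,y_i^2,z_i^2,z_i^3,z_i^4)$, with $y_i^2$ omitted when $i$ is not interior. The points of $\mathcal G_0$ are mutually non-dominated. The *intended run* starts from $\mathcal G_0$ and has two kinds of iterations.

- In *advance $i$*, the list $\mathcal G_i$ is explored with step $\alpha_i$. The exploration of $z_i^\lambda$ accepts $y_{i+1}^\lambda$ along $e_2$ and then $z_{i+1}^\lambda$ along $e_3$. All other trials are rejected.
- If $i\ge1$ and $s_i=0$, advance $i$ is preceded by a *pause*. In it, $\mathcal G_i$ is explored with step $2\alpha_i$ and all trials are rejected.

**Lemma 2.** *The prescribed data extend to a bounded $F$ with Lipschitz gradients on which DFMOstrong, with the settings of Theorem 1 and started from $\mathcal G_0$ with stepsizes $\alpha_0$, follows the intended run.*

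*Proof.* **Accepted points.** Consider advance $i$ and write $\alpha=\alpha_i$. Note that $a_{i+1}-a_{i+2}\ge2\alpha^2$. We check that each new point beats by $\alpha^2$ both $\mathcal G_i$ and the new points before it. For $\lambda\neq2$, it suffices that $z_{i+1}^\lambda$ beat by $2\alpha^2$ all these points except $y_{i+1}^\lambda$.

The point $z_{i+1}^1$ beats $z_i^1$ in $f_3$ and the others in $f_2$. The point $z_{i+1}^4$ beats $z_i^4$ in $f_2$ and the others in $f_3$.

The points $y_{i+1}^2,z_{i+1}^2,z_{i+1}^3$ have $f_2,f_3\le a_{i+2}$. So they beat by $2\alpha^2$ every point with $f_2\ge a_{i+1}$ or $f_3\ge a_{i+1}$. This takes care of track 1, of $z_i^3$ and $z_i^4$, and of $z_i^2$ when $i$ is not interior.

If $i$ is interior, (2) gives
$$F(y_{i+1}^2)\leqq F(y_i^2)-(0,7\alpha^2,7\alpha^2),\qquad F(z_{i+1}^2)\leqq F(z_i^2)-(0,7\alpha^2,7\alpha^2).\tag{4}$$
Hence $y_{i+1}^2$ beats both $y_i^2$ and $z_i^2$ in $f_3$, while $z_{i+1}^2$ beats both in $f_2$ and $z_{i+1}^3$ beats both in $f_1$.

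Finally, $z_{i+1}^2$ beats $y_{i+1}^2$ in $f_2$, and $z_{i+1}^3$ beats these two points in $f_1$ by $8\alpha_{i+1}^2\ge2\alpha^2$.

**The next list.** The point $z_{i+1}^1$ dominates $z_i^1$ and $z_i^3$, and also $z_i^2$ when $i$ is not interior. The other points of $\mathcal G_i$ are dominated by (4) or by $z_{i+1}^4$. For $\lambda\ne2$, the point $z_{i+1}^\lambda$ dominates $y_{i+1}^\lambda$.

The values $f_2(z_{i+1}^\lambda)$ strictly increase with $\lambda$, since $A_{i+1}\ge\alpha_{i+1}>8\alpha_{i+2}^2$. So no later point dominates $z_{i+1}^\lambda$. The point $y_{i+1}^2$ has a smaller $f_3$ than $z^2_{i+1}$ and $z^3_{i+1}$. It is dominated by $z_{i+1}^4$ exactly when $A_{i+1}=\alpha_i$, that is, when $i+1$ is not interior. Thus the next list is $\mathcal G_{i+1}$, and its stepsizes are those intended.

**Rejected points.** Every other trial, expansions included, has the form $b+\beta d$. Here $b$ is an already generated point of some index $i$, $d$ is a column of $D$, and $\beta\in\{\alpha_i,\alpha_{i-1}\}$.

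A coordinate line through $b$ meets the track only in $b$ and possibly one neighbour of $b$. Therefore, if such a trial is a track point, it has already been generated, and it is rejected.

For the remaining trials put $v=F(b)+\beta J(b)d$. We claim that some previously generated $z$ satisfies
$$F(z)\leqq v+8\beta^2\mathbf 1.\tag{5}$$
If $J(b)d=0$, take $z=b$. This settles tracks 1 and 4.

On tracks 2 and 3 we have $v\geqq-\mathbf 1$. Both $z_i^1$ and a point of track 4 with $f_2\le a_i$ have been generated. Since $a_i\le a_{i+1}+8\beta^2$, one of them satisfies (5) whenever $v_2\ge a_{i+1}$ or $v_3\ge a_{i+1}$.

On track 2, the directions $\pm e_1$ have $J(b)d=0$, and the other cases are these.

- If $b=z_i^2$ and $d\in\{e_3,-e_2\}$, then $v_3\ge a_{i+1}$ by (2).
- If $b=y_i^2$ and $d\in\{e_2,-e_3\}$, then $v_2\ge a_{i+1}$ by (2).
- If $b=z_i^2$ and $d=e_2$, we are in a pause. Then $\beta=2\alpha_i=A_i$ and $v_2=a_{i+1}$.
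- The trials $z_i^2-\beta e_3$, $y_i^2+\beta e_3$ and $y_i^2-\beta e_2$ occur only with $\beta=\alpha_{i-1}$, so they are track points. Here we use that $y_i^2$ is explored only for interior $i$.

On track 3 we have $v_3\ge a_{i+1}$ unless $d=e_1$ and $\omega(t_i)>0$. In that case $1<s_i<P-3$, we are in advance $i$, $b=z_i^3$, and $\beta=\alpha_i$. The point $z_{i+1}^2$ has just been generated, and it satisfies (5) because
$$F(z_{i+1}^2)=(h(t_i)-\alpha_i,\ a_{i+2}-2\alpha_i,\ a_{i+2}-\alpha_i).$$
This proves the claim.

When a point $b+\beta d$ outside the tracks is tried for the first time, assign to it the value $v+8\beta^2\mathbf 1$ and the Jacobian $J(b)$. By (5), it is rejected then and at every later occurrence.

**Extension.** Attach each such point to its $b$ by an edge. Each track becomes a tree. The data are bounded, and their domain is locally finite, hence closed. By (2) and the smoothness of $h$ and $\omega$, condition (1) holds along every edge with a uniform $K$. Summing along a path in the tree gives (1) with $\|p'-p\|$ replaced, on the right-hand sides, by the length of that path.

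Let $p\ne p'$ be equal or attached to track points of indices $i\le i'$ in the same tree. Attached edges have length at most $2\alpha_i$, and the staircase is monotone. So the path from $p$ to $p'$ has length at most $\sqrt2\|p-p'\|+10\alpha_i$.

If $t_{i'}\le t_i+1$, all coordinates of $p$ and $p'$ are multiples of $\alpha_i/2$. Otherwise their second coordinates differ by at least $3/4$. In both cases $\|p-p'\|\ge\alpha_i/2$, so the path length is at most $22\|p-p'\|$.

Thus (1) holds within each tree. It holds between trees because they are at distance at least $9$ and the data are bounded. Lemma 1 applies. ∎

### 3.2 Failure of convergence

*Proof of Theorem 1.* Take one copy of the data with $P=40$ and another with $P=60$. Translate the second by $40e_1$ and add $(W,-W,0)$ to its values. Choose $W$ so large that every value of either copy beats every value of the other by $1$. The extension argument applies to the union, and the two copies can interact only through the term $c\bar\Delta_k$.

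Copy $P$ uses the step $2^{-4-j}$ at the iterations $k_j(P)\le k<k_{j+1}(P)$, where
$$k_j(P)=16P(2^j-1)+j.$$
Since $k_j(40)\le k_j(60)\le k_{j+1}(40)$, the two current steps differ by a factor of at most $2$. The larger one is $\bar\Delta_k$. As $c\le1/2$, the term $c\bar\Delta_k$ never alters a step, and both copies follow their intended runs.

By (3), copy $P$ has a point with $\mu=1$ in $X_k$ whenever
$$16\big((P+2)2^j-P\big)+j\ \le\ k\ \le\ 16\big((2P-4)2^j-P\big)+j .$$
Call this interval $I_j(P)$. The interval $I_0(40)$ starts at $32$. Next, $I_j(60)$ starts before $I_j(40)$ ends, because $62\cdot2^j-60<76\cdot2^j-40$. Likewise $I_{j+1}(40)$ starts before $I_j(60)$ ends, because $84\cdot2^j-39<116\cdot2^j-60$.

Hence $\Gamma(X_k)=1$ for all $k\ge32$. Taking $L_{32}$ as the initial list proves the theorem. ∎

**Remark 1.** Read literally, lines 12–13 of Algorithm 1 in [8] attach the new stepsize vector to old points as well. We attach it to the accepted points only. For a single copy the two readings give the same lists, since all successful explorations of an iteration return the same vector and all old points are then removed. So $|K_\epsilon|=\infty$ for $\epsilon<1$ under either reading. This conclusion holds for every $c\in(0,1)$.

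## 4 DFMOskip, a safeguarded version of DFMOstrong

Let DFMOskip be DFMOstrong with one change: a pair is not explored if, when its turn comes, its point is dominated in the working list. The same test appears in front descent [7].

### 4.1 Preliminary results

The first part of the next lemma is the hypervolume argument of [5,8]. It also shows that every linesearch terminates.

**Lemma 3.** *Let Assumption 2 hold. The steps $\beta$ of all accepted points satisfy*
$$\sum\beta^{2q}\le V:=(2R/\gamma)^q.$$
*If all steps accepted before iteration $k$ are at least $s$, then $|L_k|\le|L_0|+q\big(1+R/(\gamma s^2)\big)^{q-1}$.*

*Proof.* An accepted point $y$ beats all earlier points, including $x_0$, by $\gamma\beta^2$. Hence $\gamma\beta^2\le R$. The cubes $F(y)+(0,\gamma\beta^2)^q$ are pairwise disjoint and lie in a cube of side $2R$. This gives the first bound.

For the second, partition the cube of Assumption 2 into half-open cells of side $\gamma s^2$. Each cell contains the value of at most one accepted point. Among cells that differ by multiples of $\gamma s^2\mathbf 1$, at most one meets $F(X_k)$, since $X_k$ is non-dominated. There are at most $q(1+R/(\gamma s^2))^{q-1}$ such diagonals. ∎

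For an exploration with final vector $\alpha$, put $\hat\alpha^i=\alpha^i$ if a point was accepted along $d_k^i$, and $\hat\alpha^i=0$ otherwise. The next lemma refines [8, Proposition 2] by keeping the Euclidean norm of $\hat\alpha$.

**Lemma 4.** *Let Assumptions 1 and 3 hold. Suppose that $x\in X_k$ is non-dominated in the working list when its exploration starts. Then $x$ and all points accepted in this exploration satisfy*
$$\mu\le\hat c\,\max\{\|\alpha\|_\infty,\|\hat\alpha\|\},$$
*where $\hat c=(1+\mathcal C)(c_1+\kappa L_{\max})+\kappa L_{\max}$ and $c_1=\frac1\delta\big(\frac{L_{\max}}2+\frac\gamma{1-\delta}\big)$.*

*Proof.* Every accepted point equals $x+D_k\alpha'$ with $0\leqq\alpha'\leqq\hat\alpha$. So it lies within $\kappa\|\hat\alpha\|$ of $x$.

Let $u$ be the value of $y$ at the end of the linesearch along $d=d_k^i$. It is either $x$, with nothing accepted so far, or the last accepted point. In both cases it is non-dominated in the working list. The last trial along $d$ is $u+sd$, where $(1-\delta)\beta\le s\le\beta\le\alpha^i/\delta$.

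This trial was rejected because of some point $z$. Choose $\ell$ with $f_\ell(u)\le f_\ell(z)$. Then
$$-\gamma\beta^2<f_\ell(u+sd)-f_\ell(u)\le s\nabla f_\ell(u)^\top d+\tfrac12L_{\max}s^2 .$$
It follows that $-\nabla f_\ell(x)^\top d\le c_1\alpha^i+\kappa L_{\max}\|\hat\alpha\|$. Therefore
$$\mu_{D_k}(x)\le c_1\|\alpha\|_\infty+\kappa L_{\max}\|\hat\alpha\|.$$
Now apply Assumption 3 and the fact that $\mu$ is $L_{\max}$-Lipschitz. ∎

### 4.2 Worst-case complexity of DFMOskip

**Theorem 2.** *Under Assumptions 1–3, for $0<\epsilon\le1$, DFMOskip satisfies*
$$j_\epsilon\le|K_\epsilon|=\mathcal O(n^{q-1}\epsilon^{-2q}),\qquad L(\epsilon)=\mathcal O\big((n\epsilon^{-2})^{q-1}\big),\qquad Nf_\epsilon=\mathcal O\big((n\epsilon^{-2})^{2q-1}\big).$$

*Proof.* Let $\rho_k$ be the largest $\|\hat\alpha\|$ in iteration $k$. Let $b_k$ be the largest step accepted in it, with $b_k=0$ if there is none.

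Skipped points are removed, so every point of $X_{k+1}$ was explored or accepted in iteration $k$. Also $\|\alpha\|_\infty\le\max\{\bar\Delta_k,\|\hat\alpha\|\}$. Lemma 4 gives
$$\Gamma(X_{k+1})\le\hat c\,\max\{\bar\Delta_k,\rho_k\}.\tag{6}$$

By Hölder's inequality, $\|\hat\alpha\|^{2q}\le r^{q-1}\sum_i(\hat\alpha^i)^{2q}$. Lemma 3 then yields $\sum_k\rho_k^{2q}\le r^{q-1}V$.

If $b_k=0$, no pair is skipped and all explorations fail, so $\bar\Delta_{k+1}\le\theta\bar\Delta_k$. Otherwise $b_k\ge c\bar\Delta_k$, so $\bar\Delta_{k+1}\le b_k/c$. In both cases
$$\bar\Delta_{k+1}^{2q}\le\theta^{2q}\bar\Delta_k^{2q}+c^{-2q}b_k^{2q}.$$
Summing over $k$ and using (6), we obtain
$$|K_\epsilon|\le1+\Big(\frac{\hat c}\epsilon\Big)^{2q}\left(r^{q-1}V+\frac{\bar\Delta_0^{2q}+c^{-2q}V}{1-\theta^{2q}}\right).$$

The first pair of an iteration is never skipped, so $\bar\Delta_{k+1}\ge\theta c\bar\Delta_k$. Moreover $\rho_k\le\sqrt r\,\bar\Delta_{k+1}$. By (6), it follows that $\bar\Delta_k\ge\theta c\epsilon/(\hat c\sqrt r)$ for $1\le k<j_\epsilon$.

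Thus all steps accepted before iteration $j_\epsilon$ are at least some $s=\Omega(\epsilon/\sqrt n)$, and Lemma 3 bounds $L(\epsilon)$. Each exploration rejects $r$ trials, so
$$Nf_\epsilon\le r\,L(\epsilon)\,j_\epsilon+Vs^{-2q}=\mathcal O\big((n\epsilon^{-2})^{2q-1}\big).\qquad∎$$

For comparison, recall DFMOmax [8]. At each iteration it explores one pair with the largest $\|\tilde\alpha\|_\infty$, uses this number in place of $\bar\Delta_k$, and then removes dominated points.

**Proposition 1.** *Under Assumptions 1–3, for $0<\epsilon\le1$, DFMOmax satisfies $Nf_\epsilon=\mathcal O\big(n^{q+1}\epsilon^{-2q}\log(2n/\epsilon)\big)$.*

*Proof.* The explored point is always non-dominated. By Lemma 4, every pair $(y,\tilde\alpha)$ created or modified by an exploration has $\mu(y)\le\hat c\sqrt r\,\|\tilde\alpha\|_\infty/\theta$. All other pairs are initial ones.

So before iteration $j_\epsilon$, the selected pair has $\|\tilde\alpha\|_\infty=\Omega(\epsilon/\sqrt n)$. By Lemma 3, only $\mathcal O(n^q\epsilon^{-2q})$ points are accepted. Stored stepsizes never exceed $\max\{\bar\Delta_0,\sqrt{R/\gamma}\}$, and a failure multiplies $\|\tilde\alpha\|_\infty$ by $\theta$. Hence each point fails $\mathcal O(\log(2n/\epsilon))$ times. Finally, each iteration rejects $r$ trials. ∎

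## 5 Lower bounds for complete exploration

**Theorem 3.** *Fix $q\ge2$ and $\theta,\delta,\gamma,c\in(0,1)$. There are constants $C_0,c_0,\epsilon_0>0$ with the following property. For every $n\ge6$ and $0<\epsilon\le\epsilon_0/\sqrt n$, there are:*

- *a $C^\infty$ function $F$ with $|f_\ell|\le C_0$ and $\|\nabla^2f_\ell\|\le C_0$ on $\mathbb R^n$;*
- *a list $L_0$ of two points, with all stepsizes equal to $1$.*

*On this instance, DFMOstrong and DFMOskip, with $D_k=D$ and any order of exploration, satisfy $\mu=\mu_D$ on every $X_k$ and*
$$j_\epsilon\ge c_0\,n^{q-1}\epsilon^{-2q},\qquad L(\epsilon)\ge(n\epsilon^{-2})^{q-1},\qquad Nf_\epsilon\ge c_0\,(n\epsilon^{-2})^{2q-1}.$$

In this section hidden constants depend only on $q$ and the four parameters.

The example has two tracks with steps of order $\epsilon/\sqrt n$. One fills the list with a large non-dominated set. The other starts every iteration at a non-critical point, but takes about $n$ short steps before the descent direction is tried. These steps are just enough to make the gradients vanish. The intermediate points are non-critical too, so they must be dominated before the next iteration. Proposition 2 arranges this while using only about $n$ cells of objective space per iteration.

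### 5.1 Preliminary results

Put
$$m=\lfloor n/6\rfloor,\qquad B=\lceil m^{1/q}\rceil,\qquad \bar m=2m+B,$$
so that $3\le\bar m\le n/2$. The *chain coordinates* are $1,\dots,\bar m+1$, with $m+1$ excluded. Let $i(1),i(2),\dots$ run cyclically through them in increasing order.

A sequence $w_0=0,w_1,\dots$ in $\mathbb R^q$ is *$\Lambda$-admissible* if each term beats all earlier terms by $1$ and $\|w_t-w_{t-1}\|_\infty\le\Lambda$ for all $t$.

**Proposition 2.** *There is $\Lambda=\Lambda(q)\ge1$ such that, for every integer $M\ge2$, the following $\Lambda$-admissible sequences exist.*

*(i) A sequence of $M^{q-1}$ mutually non-dominated terms with $\|w_t\|_\infty\le\Lambda M$.*

*(ii) A sequence indexed by $0\le t\le\bar m(M^q-1)$, with $\|w_t\|_\infty\le\Lambda BM$, such that for $0\le k<M^q-1$ and $0\le j\le m$,*
$$w_{k\bar m+m}\leqq w_{k\bar m+j},\qquad w_{(k+1)\bar m}\leqq w_{(k+1)\bar m-j}.$$

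The proof is in the Appendix. The next lemma realizes a prescribed sequence of values along a coordinate path, with a Hessian bound independent of the dimension.

**Lemma 5.** *Let $p_t=p_{t-1}+\beta_te_{i(t)}$ for $1\le t\le T$, where $0<\theta\beta_t\le\beta_{t+1}\le\beta_t$. Let $v_0,\dots,v_T\in\mathbb R^q$ satisfy $\|v_t-v_{t-1}\|_\infty\le\Lambda\beta_t^2$. There is a $C^\infty$ map $G$ of the chain coordinates with these properties.*

*(a) $G(p_t)=v_t$, and the Jacobian of $G$ vanishes at each $p_t$.*

*(b) $\|\nabla G_\ell\|=\mathcal O(\beta_1\sqrt n)$ and $\|\nabla^2G_\ell\|=\mathcal O(1)$ everywhere.*

*(c) For all $t$, all $i$ and all real $\beta$, we have $G(p_t+\beta e_i)\geqq v_s$ for some $s\le t+1$. We can take $s\le t$ unless $t<T$, $i=i(t+1)$ and $\beta>0$.*

*Proof.* Let $\varphi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\phi_0\equiv1$, $\beta_0=\beta_1$, and
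$$\phi_s(x)=\varphi\Big(\frac{(x-p_{s-1})_{i(s)}}{\beta_s}\Big),\qquad u_s=v_s-v_{s-1},\qquad \eta_s=2\Lambda\beta_{s-1}^2 .$$
Define
$$G=v_0+\sum_{s=1}^T\phi_s\big[\phi_{s-1}u_s+\eta_s(2-\phi_{s-1}-\phi_s)\mathbf 1\big].$$

At $p_t$ we have $\phi_s=1$ for $s\le t$ and $\phi_s=0$ for $s>t$, and all $\nabla\phi_s$ vanish. This proves (a).

At any point, for each coordinate $i$, at most one $\phi_s$ with $i(s)=i$ has nonzero derivatives. Its first two derivatives are $\mathcal O(\beta_s^{-1})$ and $\mathcal O(\beta_s^{-2})$. It occurs only in summands $s$ and $s+1$, with coefficients $\mathcal O(\beta_s^2)$. So each first partial derivative of $G_\ell$ is $\mathcal O(\beta_1)$. Each row of the Hessian has at most three nonzero entries, each $\mathcal O(1)$. This proves (b).

For (c), moving along $e_i$ changes only the $\phi_s$ with $i(s)=i$. These indices are at least $\bar m\ge3$ apart, so their effects add. Let $\phi\in[0,1]$ be the new value of such a $\phi_s$.

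- If $s<t$, the change in $G$ is $(1-\phi)(\eta_{s+1}\mathbf 1-u_s-u_{s+1})+\eta_s\phi(1-\phi)\mathbf 1\geqq0$.
- If $s>t+1$, the change is $\eta_s\phi(2-\phi)\mathbf 1\geqq0$.
- If $s\in\{t,t+1\}$, the value $v_t$ is replaced by $v_{s-1}+\phi u_s+\eta_s\phi(1-\phi)\mathbf 1$. Since $\eta_s\ge2\|u_s\|_\infty$, this is $\geqq v_{s-1}$ for $\phi\le1/2$ and $\geqq v_s$ for $\phi\ge1/2$.

The third case concerns at most one index, and $\phi_{t+1}$ changes only when $i=i(t+1)$ and $\beta>0$. ∎

### 5.2 Worst-case examples for DFMOstrong and DFMOskip

*Proof of Theorem 3.* We take $\epsilon_0$ small enough throughout.

**Stepsizes.** Let $k_0$ be the largest integer with $\gamma\theta^{2k_0}\ge2\epsilon^2$. Define
$$\sigma_0=\sigma_1=\theta^{k_0},\qquad \sigma_{j+2}=\max\{\theta\sigma_j,c\sigma_{j+1}\}.$$
By induction,
$$\max\{\theta,c\}\,\sigma_j\le\sigma_{j+1}\le\sigma_j,\qquad \sigma_{j+2}\le\max\{\theta,c\}\,\sigma_j .$$
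Also $\epsilon<\sigma_0=\mathcal O(\epsilon)$. Let $N\ge2$ be the first index with $\sigma_N\le\epsilon/\sqrt n$. Put $a=\sigma_N$ and $b=\sigma_{N+1}$. Both are of order $\epsilon/\sqrt n$.

**The intended run.** There are two tracks, numbered modulo 2, starting at $0$ and $3e_n$. Each is a path as in Lemma 5, with $v_0=0$. The *head* of a track is its last generated point. In a *sweep*, the exploration of the head accepts the next $\bar m$ points of the track, or all remaining points if there are fewer. The run has three phases.

1. At iterations $k<k_0$, both heads fail with step $\theta^k$.
2. For $j=0,\dots,N-1$, two iterations follow.
   - At iteration $k_0+2j$, track $j$ fails with step $\sigma_j$, and track $j+1$ sweeps with step $\sigma_{j+1}$.
   - At iteration $k_0+2j+1$, track $j$ sweeps with step $\sigma_{j+2}$, and track $j+1$ sweeps with step $\sigma_{j+1}$.

   In this phase a step of length $\beta$ lowers all objectives by $\gamma\beta^2$.
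3. From iteration $k_1=k_0+2N$ on, each track sweeps until it ends. Write $\bar v$ for its last value in phase 2.
   - Track $N$ uses step $a$ and the values $\bar v+\gamma a^2w_t$, with $w_t$ from Proposition 2(ii) for $M=\lceil1/(a^2B)\rceil$.
   - Track $N+1$ uses step $b$ and the values $\bar v+\gamma b^2w_t$, with $w_t$ from Proposition 2(i) for $M'=\lceil b^{-2}\rceil$.

In phase 3, track $N$ makes
$$T^*=M^q-1=\Omega(n^{q-1}\epsilon^{-2q})$$
sweeps, because $B^q\le2^qm$.

Phase 2 changes the values by $\mathcal O(n\sum_j\sigma_j^2)=\mathcal O(n\epsilon^2)=\mathcal O(1)$. Phase 3 changes them by $\mathcal O(a^2BM+b^2M')=\mathcal O(1)$. Thus $\|v_t\|_\infty\le R_0$ on both tracks, for a constant $R_0$.

We *mark* the following points:

- for $0\le j<N$, the heads of track $j+1$ at the start of iterations $k_0+2j$ and $k_0+2j+1$;
- the heads of track $N$ at the start of iterations $k_1,\dots,k_1+T^*-1$.

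Their indices on the track are multiples of $\bar m$. A head that fails in phase 2 is unmarked, and so is the last point of each track.

**The objective.** For each track take $G$ from Lemma 5. Let $S(x)$ be the sum of the chain coordinates of $x$. Let $\psi:\mathbb R\to[0,1]$ be smooth, with $\psi(0)=1$ and $\psi=0$ outside $(-1,1)$. Define
$$g(x)=\sum_{p\text{ marked}}\psi\Big(\frac{S(x-p)}{mb}\Big),\qquad H(x)=G(x)-2\epsilon^2\tanh\Big(\frac{x_{m+1}}\epsilon\Big)\,g(x)\,\mathbf 1,$$
where the sum runs over the marked points of that track.

All steps are at least $b$, so the summands of $g$ have disjoint supports. Hence $0\le g\le1$, and $g=1$ at marked points. Moreover, $g(p_t)=0$ whenever $t$ is at least $m$ away from every marked index.

Since $b\sqrt m$ is of order $\epsilon$, we have $\|\nabla g\|=\mathcal O(\epsilon^{-1})$ and $\|\nabla^2g\|=\mathcal O(\epsilon^{-2})$. Together with Lemma 5(b) and $\epsilon\sqrt n\le\epsilon_0$, this shows that the gradients and Hessians of the components of $H$ are $\mathcal O(1)$.

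Let $\tau$ be a fixed smooth nondecreasing function that equals the identity on $[-R_0-1,R_0+1]$ and is constant near $\pm\infty$. We apply it componentwise. With $\chi=\varphi(x_n-1)$ and $W=2R_0+1$, set
$$F=(1-\chi)\,\tau(H^0)+\chi\,\big(\tau(H^1)+(W,-W,0,\dots,0)^\top\big),$$
where $H^0$ and $H^1$ belong to the two tracks.

The values and Hessians of $F$ are $\mathcal O(1)$. Every point of one track beats every point of the other by $1$. Trials along $\pm e_n$ have length at most $1$ and do not change $\chi$.

At a track point, all objective gradients equal $-2\epsilon g(p_t)e_{m+1}$. Therefore
$$\mu(p_t)=\mu_D(p_t)=2\epsilon\,g(p_t).\tag{7}$$

**The algorithm follows the intended run.** Call a trial from $p_t$ *forward* if $t<T$ and its direction is $e_{i(t+1)}$. Lemma 5(c) and the monotonicity of $\tau$ and $\tanh$ give two rules.

- **(R1)** A non-forward trial from $p_t$ is covered by some $p_s$ with $s\le t$, unless its direction is $e_{m+1}$ and $g(p_t)>0$.
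- **(R2)** A forward trial from $p_t$ is covered by some $p_s$ with $s\le t+1$.

We argue by induction on the iterations.

*Sweeps.* Let $p_t$ be the head. Along each chain direction, the first trial is the next track point. It beats all earlier points by $\gamma\beta^2$ and is accepted. The expansion is then rejected by (R2). The direction $e_{m+1}$ is tried at $p_{t+m}$, or at the last point of the track, and $g=0$ there. So all other trials are rejected by (R1).

*Scheduled failures.* Here the step $\beta$ exceeds $\beta_{t+1}$. By (R2), the forward trial has a value that is at least
$$F(p_t)-\gamma\beta_{t+1}^2\mathbf 1>F(p_t)-\gamma\beta^2\mathbf 1,$$
so it is rejected. Rule (R1) handles the other trials, except $e_{m+1}$ at the marked starting point in phase 1. That trial lowers the objectives by less than $2\epsilon^2\le\gamma\beta^2$, and it is rejected as well.

*Other points of the list.* In phases 1 and 2 the list consists of the two heads. In phase 3, all list points of track $N+1$ have $g=0$. On track $N$, Proposition 2(ii) shows that a point other than the head survives the sweep only if its index modulo $\bar m$ lies in $[m,m+B]$. These points have $g=0$ too. By (R1) and (R2), their explorations fail, and so do those of the last point of a track.

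*Stepsizes.* The quantity $\bar\Delta_k$ equals $\theta^k$ in phase 1. It equals $\sigma_j$ at $k=k_0+2j$ and $\sigma_{j+1}$ at $k=k_0+2j+1$. It equals $a$ while track $N$ sweeps in phase 3. Since $\sigma_{j+1}\ge c\sigma_j$ and $\sigma_{j+2}=\max\{\theta\sigma_j,c\sigma_{j+1}\}$, the steps used are the intended ones.

Only heads generate points, so a head is never dominated when its turn comes. Thus neither skipping nor the order of exploration affects the accepted points. Once both tracks have ended, $X_k$ stays constant. By (7), $\mu=\mu_D$ on every list.

**Counting.** For each $k<k_1+T^*$, the list contains a marked point. So $\Gamma(X_k)=2\epsilon$ for these $k$, and $j_\epsilon\ge T^*$.

Track $N+1$ ends after $\mathcal O(n^{q-2}\epsilon^{2-2q})$ sweeps of phase 3. This is at most $T^*/2$ when $\epsilon_0$ is small. From then on, it keeps
$$(M')^{q-1}\ge(n\epsilon^{-2})^{q-1}$$
points in the list, and none of them is ever dominated. Each costs $2n$ evaluations in each of at least $T^*/2$ further iterations. Hence
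$$Nf_\epsilon\ge n\,T^*\,(n\epsilon^{-2})^{q-1}=\Omega\big((n\epsilon^{-2})^{2q-1}\big).\qquad∎$$

**Remark 2.** With constant directions many of these trials are repeated, and a cache would save them. A cache does not lower the worst case when $D_k$ may vary, as it may in [8]. For $n\ge12$, the function $F$ is independent of at least $n/3$ variables. Replace their coordinate directions by a new generic orthonormal basis at each iteration. The lists are unchanged, and the bound on $Nf_\epsilon$ then counts distinct points.

## 6 Conclusions

Table 1 collects the results. The $\Theta$ entries refer to fixed problem constants, with $L_{\max}$ and $R$ large enough for Theorem 3, and to $n\ge6$ and $\epsilon\le\epsilon_0/\sqrt n$.

| Algorithm | $\lvert K_\epsilon\rvert$ and $j_\epsilon$ | $L(\epsilon)$ | $Nf_\epsilon$ |
|---|---|---|---|
| DFMOstrong, as stated in [8] | $\mathcal O(n^q\epsilon^{-2q})$ | – | $\mathcal O(n^{q+1}L(\epsilon)\epsilon^{-2q})$ |
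| DFMOstrong, setting of Theorem 1 | $\infty$ | – | $\infty$ |
| DFMOskip | $\Theta(n^{q-1}\epsilon^{-2q})$ | $\Theta((n\epsilon^{-2})^{q-1})$ | $\Theta((n\epsilon^{-2})^{2q-1})$ |
| DFMOmax | – | – | $\mathcal O(n^{q+1}\epsilon^{-2q}\log(2n/\epsilon))$ |

*Table 1. Worst-case cost of making the whole list $\epsilon$-critical.*

Once the safeguard is added, the iteration bound of [8] improves by exactly one power of $n$ and by no power of $\epsilon$. The list can have its largest possible order of size during a constant fraction of the longest run. For every $q\ge2$, complete exploration therefore has a worse evaluation exponent than DFMOmax.

Our lower bounds concern these methods rather than all derivative-free algorithms. The examples are nonconvex and have unbounded level sets, which the assumptions allow. We have not determined the sharp dependence on $\mathcal C$, which in general may grow with $n$. Nor have we decided whether the failure in Theorem 1 can occur with two objectives.

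## Appendix: A technical result

*Proof of Proposition 2.* **Curves from lattice paths.** Let $\zeta(s)=(u(s),h(s))\in\mathbb R^{q-1}\times\mathbb R$ be the arclength parametrization of a self-avoiding path in $\mathbb Z^q$. Suppose that it starts at the origin and that its height $h$ is nondecreasing. Put
$$\Omega(s)=2q\Big[\Big(u(s),-\sum_ju_j(s)\Big)-h(s)\mathbf 1\Big].$$
This curve is $2q$-Lipschitz in the maximum norm.

A vector $\xi\in\mathbb R^q$ with zero sum has a component of at least $\|\xi\|_1/(2q)$. Hence, for $s<s'$,
$$\max_\ell\big(\Omega_\ell(s)-\Omega_\ell(s')\big)\ge\|\zeta(s)-\zeta(s')\|_1\ge\min\{s'-s,1\}.\tag{8}$$
For the last inequality, the distance equals $s'-s$ on equal or consecutive edges, and disjoint lattice edges are at distance at least $1$.

The *snake of side $M$* visits all of $\{0,\dots,M-1\}^q$ layer by layer. It traverses one Hamiltonian path of a layer alternately forwards and backwards. From now on $\Omega$ denotes its curve, defined on $[0,M^q-1]$. The vectors $\Omega(0),\dots,\Omega(M^{q-1}-1)$ are distinct and have zero sum, so they are mutually non-dominated. With (8), this proves (i).

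**A block of $m$ steps.** Consider the lattice path that does the following in turn:

1. it rises by $qB$;
2. it follows a translate of the snake of side $B$;
3. it rises by $1$ and returns to $u=0$ by a shortest route;
4. it rises by $qB$.

Its length $S$ satisfies $m\le B^q\le S\le(3q+1)2^qm$. Put $E=2q(2q+1)B$. The associated curve runs from $0$ to $-E\mathbf 1$. It stays componentwise between these two vectors, because $u\ne0$ only at heights in $[qB,(q+1)B]$.

Sample this curve at the parameters $jS/m$. We obtain $o_0=0,\dots,o_m=-E\mathbf 1$, with $o_m\leqq o_j\leqq0$ and increments $\mathcal O(1)$. By (8), each term beats all earlier ones by $1$.

**Joining the blocks.** For $0\le k<M^q-1$, define
$$\begin{aligned}
w_{k\bar m+j}&=3E\,\Omega(k)+o_j, &&0\le j\le m,\\
w_{k\bar m+m+j}&=3E\,\Omega(k+j/B)+(2j/B-1)E\mathbf 1, &&0\le j\le B,\\
w_{k\bar m+m+B+j}&=3E\,\Omega(k+1)+E\mathbf 1+o_j, &&0\le j\le m.
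\end{aligned}$$
The definitions agree where they overlap. The increments are $\mathcal O(1)$, since $E/B$ is constant, and the terms are $\mathcal O(BM)$. The two inequalities in (ii) follow from $o_m\leqq o_j$.

It remains to show that each term beats all earlier ones by $1$. Every term has the form $3E\,\Omega(s)+o$, where $s$ is a multiple of $1/B$ that is nondecreasing along the sequence. Terms with the same $s$ form at most two consecutive blocks, and the claim for them follows from the properties of the $o_j$.

Now take two terms with parameters $s<s'$ and offsets $o,o'$. Both offsets lie between $-E\mathbf 1$ and $E\mathbf 1$. Moreover,
$$o\geqq\big(2(s-\lfloor s\rfloor)-1\big)E\mathbf 1,\qquad o'\leqq\big(2(s'-\lceil s'\rceil)+1\big)E\mathbf 1 .$$
Since $\lceil s'\rceil\ge\lfloor s\rfloor+1$, it follows that $o'-o\leqq2E\min\{s'-s,1\}\mathbf 1$. By (8), the later term beats the earlier one by
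$$(3E-2E)\min\{s'-s,1\}\ge E/B\ge1.\qquad∎$$
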